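# OPTIMISTIC POLICY ITERATION WITH LINEAR FUNCTION APPROXIMATION: A PERFORMANCE BOUND FOR LSPE AND A COUNTEREXAMPLE FOR TD(0)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fully optimistic policy iteration, in which a linear cost approximation and its greedy policy are revised after every transition of a single trajectory. The setting is a finite average cost problem where every stationary policy gives an irreducible and aperiodic chain. Suppose that the weights are updated by least squares policy evaluation (LSPE) with λ = 0, stepsize 1, and all past data. We show that, with probability 1, the average cost actually incurred is asymptotically within $2C\delta\epsilon$ of the optimum, whether or not the weights converge. Here $C$ bounds a ratio of steady-state probabilities. The numbers $\epsilon$ and $\delta$ are the errors of best approximation, by the features, of differential costs and of relative changes in steady-state probabilities, both taken at the empirical policy of the trajectory. There is no additional horizon or mixing time factor, and the constant 2 cannot be lowered. For a regularized version we give a finite-time bound with no explicit dependence on the number of states. We also show that optimistic TD(0), with standard diminishing stepsizes, admits no such bound. On a five-state problem whose features represent every differential cost vector exactly, it remains suboptimal forever with high probability, unless it starts close to the solution.

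## 1. INTRODUCTION

In this paper, we ask how well a system is controlled when temporal difference learning and greedy control run together along one trajectory. The states are $1,\ldots,n$. At state $i$, a control $u$ from a finite set $U(i)$ incurs the cost $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. By a *policy* we mean a stationary, possibly randomized, policy $\mu$. Its transition matrix and expected cost vector are $P_\mu$ and $g_\mu$.

Differential costs are approximated by $\phi(i)'r$, where $\phi(i)\in\Re^s$ is a feature vector and $r$ is a weight vector. We write $\Phi$ for the matrix with rows $\phi(i)'$, $\mathbf 1$ for the vector of ones, and $S$ for the span of $\mathbf 1$ and the columns of $\Phi$. We make two standing assumptions:

(a) Under every policy $\mu$, the chain is irreducible and aperiodic. Its steady-state distribution is denoted $\pi_\mu$.

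(b) The subspace $S$ has dimension $s+1$.

The average cost of $\mu$ is $\rho_\mu=\pi_\mu'g_\mu$. Its differential cost vector $h_\mu$ is determined, up to a constant, by
$$h_\mu=g_\mu-\rho_\mu\mathbf 1+P_\mu h_\mu.$$
We fix an optimal policy $\mu^*$, with average cost $\rho^*$ and steady-state distribution $\pi_*$. Discounted problems can be put in this form (Section 5).

In fully optimistic policy iteration, the control at time $t$ is greedy for the current weights,
$$u_t\in\arg\min_{u\in U(i_t)}\Big[g(i_t,u)+\sum_j p_{i_tj}(u)\phi(j)'r_t\Big],\tag{1.1}$$
with ties resolved by any nonanticipative rule. Write $g_t=g(i_t,u_t)$. The method that we call *optimistic LSPE* starts from any $r_0$ and sets
$$\eta_t=\frac1t\sum_{k<t}g_k,\qquad r_t\in\arg\min_r\sum_{k<t}\big(\phi(i_k)'r-g_k+\eta_t-\phi(i_{k+1})'r_{t-1}\big)^2.\tag{1.2}$$
It has no parameters, and data from earlier policies are never discarded or reweighted.

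For a fixed policy, LSPE goes back to Bertsekas and Ioffe [BeI96] and to Nedić and Bertsekas [NeB03]. Bertsekas, Borkar, and Nedić [BBN03] proved that it converges with stepsize 1, to the same limit as TD(λ) [TsV97]. Average cost versions of the two methods are treated in [YuB09] and [TsV99]. The paper [BBN03] singles out optimistic policy iteration as a major use of LSPE, recommends a small stepsize there, and recalls that LSPE succeeded on a tetris problem where TD(λ) did not. Its analysis, however, does not cover changing policies.

When the policy changes after every transition, it may oscillate forever (Bertsekas and Tsitsiklis [BeT96], Section 6.4). For methods of this kind with general features, the known results give existence of fixed points [FaV00], boundedness of the weights [Gor01], [Mey24], [LXZ25], or convergence when the policy is a sufficiently insensitive function of the weights [PeP03], [MMR08]. The last condition excludes the greedy rule. Mehta and Meyn [MeM26] showed that spurious fixed points can exist even when the optimal Q-factors are representable.

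Performance bounds are available for other schemes. Those for approximate and modified policy iteration [BeT96], [LGM12], [SGG15] require an accurate evaluation step between policy changes, and contain the factor $(1-\alpha)^{-2}$ for a discount factor $\alpha$. The average cost bound of [MMS23] assumes uniformly small evaluation errors and divides by the smallest steady-state probability. Conservative and softmax methods [KaL02], [ABB19] obtain good bounds by changing the policy slowly. Van Roy [Van06] proved a bound that does not deteriorate with the horizon, but it concerns fixed points and state aggregation. To our knowledge, no approximation bound on the incurred cost has been proved for a greedy, fully optimistic method with general linear features.

Our bound involves three quantities. Let $D_\mu$ be the diagonal matrix with entries $\pi_\mu(i)$, let $\|x\|_\mu^2=x'D_\mu x$, and let $\mathrm{dist}_\mu(x)=\min_{f\in S}\|x-f\|_\mu$. With vectors divided componentwise, and maxima taken over policies and states, define
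$$\epsilon(\mu)=\mathrm{dist}_\mu(h_\mu),\qquad \delta(\mu)=\max_{\nu,\bar\nu}\ \mathrm{dist}_\mu\Big(\frac{\pi_\nu-\pi_{\bar\nu}}{\pi_\mu}\Big),\qquad C=\max_{\nu,i}\frac{\pi_*(i)}{\pi_\nu(i)}.\tag{1.3}$$
The *empirical policy* $\mu_t$ chooses $u$ at $i$ with the relative frequency with which $u$ was used at $i$ before time $t$. It is arbitrary at unvisited states. Our principal result is that, under (a) and (b), optimistic LSPE satisfies
$$\limsup_{t\to\infty}\ \frac1t\sum_{k<t}g_k\ \le\ \rho^*+2C\limsup_{t\to\infty}\ \delta(\mu_t)\epsilon(\mu_t)\qquad\text{with probability 1}.\tag{1.4}$$

The reason is that the iteration (1.2) evaluates $\mu_t$ rather than the current policy. The greedy rule therefore approximately improves on the average of the whole past. Improved behavior in turn lowers that average, so the running cost $\eta_t$ serves as a Lyapunov function. The main consequences and complements are as follows:

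(1) The bound involves errors of *best* approximation. The amplification of these errors by the projected equation, which can grow with the horizon or the mixing time [TsV97], [TsV99], does not appear.

(2) The bound is a product. The method is asymptotically optimal if the features represent the differential costs of all policies, and also if they represent the ratios in (1.3), which do not involve the costs.

(3) A regularized version with a sliding window satisfies a finite-time bound of the same form. Its remainder is polynomial in the number of features and a mixing constant (Section 4).

(4) The bound (1.4) is false for optimistic TD(0), even when $\epsilon$ and $\delta$ vanish for all policies (Section 6). Thus two methods with the same limit for each fixed policy can achieve different costs in control.

The constants $C$ and $\delta$ can be large when the controls strongly affect which states are visited, but slow mixing alone does not make them large. For example, let one state component be an arbitrarily slow uncontrolled chain. Let the other be redrawn at each step, conditionally independently of the first, with probabilities within a factor $K$ of a fixed distribution. Then $C\le K^2$ and $\delta\le K^2$. We do not know whether the factor $C$ is necessary in (1.4), and our results for optimistic LSPE concern λ = 0 only.

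Several ingredients have precedents. The use of $C$ in a policy improvement inequality follows [KaL02]; see also [MMS23]. Van Roy [Van10] observed, for optimal stopping, that the error amplification of a projected equation need not carry over to performance. Products of two approximation errors are familiar from off-policy evaluation [UHJ20]. Improving on a mixture of past policies is also the idea behind the algorithm of [PKZ19].

Section 2 derives three lemmas on Bellman residuals and greedy controls. Section 3 proves (1.4), and Section 4 gives the finite-time bound. Section 5 treats ordinary policy iteration, discounted problems, and Q-factors. Section 6 contains the counterexample for TD(0).

## 2. PRELIMINARY ANALYSIS

For $f\in\Re^n$, let
$$T_\mu f=g_\mu+P_\mu f,\qquad (Tf)(i)=\min_{u\in U(i)}\Big[g(i,u)+\sum_jp_{ij}(u)f(j)\Big].$$
A control attaining this minimum is *greedy for $f$ at $i$*. We use the standard inequality $\|P_\mu z\|_\mu\le\|z\|_\mu$, which holds for real and for complex $z$ ([BBN03], Lemma 2.1).

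The first lemma shows that a solution of a projected equation has a small residual, even when it is far from the true solution.

**Lemma 2.1:** Let $K$ be a linear map of a finite-dimensional real inner product space, with $\|K\|\le1$, and let $S$ be a subspace. Let $\lambda\in[0,1]$ be such that $I-\lambda K$ is invertible. If $d=(I-K)x$ and $(I-\lambda K)^{-1}d$ is orthogonal to $S$, then
$$\|d\|\le2\min_{f\in S}\|x-f\|.$$

**Proof:** Put $y=(I-\lambda K)^{-1}x$ and $v=(I-\lambda K)^{-1}d$. Then $v=y-Ky$ and $x=(1-\lambda)y+\lambda v$. From $\|y-v\|=\|Ky\|\le\|y\|$, we obtain $\langle y,v\rangle\ge\|v\|^2/2$. Hence, for every $f\in S$,
$$\frac{1+\lambda}2\|v\|^2\le\langle x,v\rangle=\langle x-f,v\rangle\le\|x-f\|\,\|v\|.$$
It follows that $\|d\|=\|(I-\lambda K)v\|\le(1+\lambda)\|v\|\le2\|x-f\|$. **Q.E.D.**

For a policy $\mu$ and a vector $f$, define the residual $d(\mu,f)$ and the number $\beta(\mu,f)$ by
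$$d(\mu,f)=T_\mu f-f-\rho_\mu\mathbf 1=(I-P_\mu)(h_\mu-f),$$
$$\beta(\mu,f)=\max_{\nu,\bar\nu}\,(\pi_\nu-\pi_{\bar\nu})'d(\mu,f).$$
Note that $\pi_\mu'd(\mu,f)=0$.

Let $r_\mu$ solve the projected equation
$$\Phi'D_\mu\,d(\mu,\Phi r_\mu)=0.\tag{2.1}$$
By (a), we have $f'D_\mu(I-P_\mu)f=\frac12\sum_{i,j}\pi_\mu(i)(P_\mu)_{ij}(f(i)-f(j))^2>0$ for nonconstant $f$. By (b), the solution $r_\mu$ therefore exists and is unique. The set of policies is compact, and $\pi_\mu$ and $r_\mu$ are continuous on it.

The residual $d=d(\mu,\Phi r_\mu)$ is orthogonal to $S$ in the inner product of $\|\cdot\|_\mu$. Lemma 2.1 with $\lambda=0$ gives $\|d\|_\mu\le2\epsilon(\mu)$. Moreover, $(\pi_\nu-\pi_{\bar\nu})'d$ is the inner product of $d$ with $(\pi_\nu-\pi_{\bar\nu})/\pi_\mu$, and any element of $S$ may be subtracted from the latter vector. Therefore
$$\beta(\mu,\Phi r_\mu)\le2\delta(\mu)\epsilon(\mu).\tag{2.2}$$

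**Lemma 2.2:** For all policies $\mu,\nu$ and all $f\in\Re^n$,
$$\rho_\mu-\rho^*\le\pi_*'(T_\mu f-Tf)+\beta(\mu,f),\tag{2.3}$$
$$\pi_\nu'(Tf-f)-\rho^*\le\Big(1-\frac1C\Big)(\rho_\mu-\rho^*)+\beta(\mu,f).\tag{2.4}$$

**Proof:** Let $d=d(\mu,f)$ and $G=T_\mu f-Tf\ge0$, so that $Tf-f=\rho_\mu\mathbf 1+d-G$. Since
$$\pi_*'(Tf-f)\le\pi_*'(T_{\mu^*}f-f)=\rho^*,$$
we have
$$\pi_*'G\ge\rho_\mu-\rho^*+\pi_*'d.$$
This gives (2.3), because $-\pi_*'d=(\pi_\mu-\pi_*)'d$. Next, $\pi_\nu'G\ge\pi_*'G/C$, so
$$\pi_\nu'(Tf-f)\le\rho_\mu-\frac1C(\rho_\mu-\rho^*)+\Big(\pi_\nu-\frac{\pi_*}C\Big)'d.$$
The last term equals $(1-1/C)(\pi_\nu-\pi_\mu)'d+(1/C)(\pi_\nu-\pi_*)'d$. Since $C\ge1$, it is at most $\beta(\mu,f)$. **Q.E.D.**

An optimistic method need not follow any policy long enough to reach its steady state. We therefore need a version of (2.4) for a single transition.

Let $\tau\ge1$ be a constant such that, for every deterministic policy $\nu$ and every $c\in\Re^n$, the equation $w=c-(\pi_\nu'c)\mathbf 1+P_\nu w$ has a solution with $\|w\|_\infty\le\tau\|c\|_\infty$. Such a constant exists by (a), and it measures the mixing time.

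Under (a), the average reward optimality equation has a solution for every reward function $c(i,u)$ ([Put94], Section 8.4). That solution satisfies the preceding equation for a maximizing deterministic policy. Thus there is a vector $w$, with $\|w\|_\infty\le\tau\|c\|_\infty$, such that
$$c(i,u)\le\max_\nu\pi_\nu'c_\nu+w(i)-\sum_jp_{ij}(u)w(j),\qquad\forall\ i,u,\tag{2.5}$$
where $c_\nu$ is the expected reward vector of $\nu$.

**Lemma 2.3:** For every policy $\mu$ and every $f\in\Re^n$, there is a vector $\psi$, with $\|\psi\|_\infty\le\|f\|_\infty+\tau\|Tf-f\|_\infty$, that has the following property. If $u$ is greedy at $i$ for some vector $\tilde f$, then
$$g(i,u)-\rho^*\le\Big(1-\frac1C\Big)(\rho_\mu-\rho^*)+\beta(\mu,f)+2\|\tilde f-f\|_\infty+\psi(i)-\sum_jp_{ij}(u)\psi(j).\tag{2.6}$$

**Proof:** Since $u$ is greedy for $\tilde f$,
$$g(i,u)+\sum_jp_{ij}(u)f(j)\le(Tf)(i)+2\|\tilde f-f\|_\infty.$$
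Apply (2.5) to $c(i,u)=(Tf-f)(i)$, bound the maximum by (2.4), and take $\psi=f+w$. **Q.E.D.**

## 3. PERFORMANCE ANALYSIS

We first identify what optimistic LSPE evaluates. The greedy rule plays no role in this step.

**Lemma 3.1:** Let the controls be chosen by any nonanticipative rule, and let $\eta_t$ and $r_t$ be given by (1.2). Then, with probability 1,
$$\mu_{t+1}-\mu_t=O(1/t),\qquad\eta_t-\rho_{\mu_t}\to0,\qquad r_t-r_{\mu_t}\to0.$$

**Proof:** Let $q_t(i,u,j)$ be the relative frequency of the transition $(i,u,j)$ among the first $t$ transitions. Let $q_t(i)$ be the relative frequency of the starting state $i$. The strong law for bounded martingale differences gives, with probability 1,
$$q_t(i,u,j)-q_t(i)\mu_t(u\mid i)p_{ij}(u)\to0.$$
Also $\sum_{i,u}q_t(i,u,j)=q_t(j)+O(1/t)$. Thus every limit point $(q,\mu)$ of the state frequencies and empirical policies satisfies $q'P_\mu=q'$, so that $q=\pi_\mu$. Consequently,
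$$q_t(i,u,j)-\pi_{\mu_t}(i)\mu_t(u\mid i)p_{ij}(u)\to0.\tag{3.1}$$
This proves the second assertion. It also shows that the number of visits to each state grows linearly, which proves the first.

For large $t$, the minimizer in (1.2) is unique and has the form $r_t=M_tr_{t-1}+c_t$. By (3.1), we have $M_t-M(\mu_t)\to0$ and $c_t-c(\mu_t)\to0$, where
$$M(\mu)=(\Phi'D_\mu\Phi)^{-1}\Phi'D_\mu P_\mu\Phi,\qquad c(\mu)=(\Phi'D_\mu\Phi)^{-1}\Phi'D_\mu(g_\mu-\rho_\mu\mathbf 1).$$
Since $r_\mu=M(\mu)r_\mu+c(\mu)$ and $r_{\mu_t}-r_{\mu_{t-1}}\to0$, the vector $z_t=r_t-r_{\mu_t}$ satisfies
$$z_t=M_tz_{t-1}+o(1).$$

We claim that $M(\mu)$ has spectral radius less than 1. Let $\Pi$ be the projection on the range of $\Phi$ with respect to $\|\cdot\|_\mu$. An eigenvalue $a$ with $|a|\ge1$ would give a nonzero complex vector $f=\Phi z$ with $\Pi P_\mu f=af$. Then
$$\|f\|_\mu\le\|\Pi P_\mu f\|_\mu\le\|P_\mu f\|_\mu\le\|f\|_\mu.$$
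Equality holds throughout, so $P_\mu f=\Pi P_\mu f=af$. By (a), $f$ is constant, which contradicts (b).

By compactness, the matrices $M(\mu)$ are bounded and their spectral radii are bounded away from 1. Hence there is an integer $m$ with $\|M(\mu)^m\|\le1/2$ for all $\mu$. The product $M_{t+m}\cdots M_{t+1}$ differs from $M(\mu_t)^m$ by $o(1)$. Thus $\|z_{t+m}\|\le\frac34\|z_t\|+o(1)$ for large $t$, and $z_t\to0$. **Q.E.D.**

We can now prove the principal result.

**Proposition 3.1:** Let (a) and (b) hold. For the optimistic LSPE method (1.1)-(1.2), put $\mathcal E=\limsup_t\delta(\mu_t)\epsilon(\mu_t)$. Then, with probability 1,
$$\limsup_{t\to\infty}\eta_t=\limsup_{t\to\infty}\rho_{\mu_t}\le\rho^*+2C\mathcal E.$$
On the event that $r_t$ converges, the bound improves to $\rho^*+2\mathcal E$.

**Proof:** The equality follows from Lemma 3.1. Divide time into the blocks $\ell^2\le k<(\ell+1)^2$. In block $\ell$, apply Lemma 2.3 with
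$$\mu=\mu_{\ell^2},\qquad f=\Phi r_\mu,\qquad\tilde f=\Phi r_k.$$
By Lemma 3.1, $\mu_k-\mu=O(1/\ell)$ within the block. By the same lemma and the uniform continuity of $r_\mu$, the largest value of $\|\tilde f-f\|_\infty$ in the block tends to 0 as $\ell\to\infty$.

The vector $\psi$ is determined at the start of the block and is bounded by a deterministic constant. The sum over the block of
$$\psi(i_k)-\sum_jp_{i_kj}(u_k)\psi(j)$$
is a bounded telescoping term plus $2\ell+1$ bounded martingale differences. By Azuma's inequality and the Borel-Cantelli lemma, this sum is $o(\ell)$ with probability 1.

Let $x_\ell=\eta_{\ell^2}-\rho^*$, and let $y_\ell$ be the average of $g_k-\rho^*$ over block $\ell$. Averaging (2.6), and using (2.2) and Lemma 3.1, we obtain
$$y_\ell\le\Big(1-\frac1C\Big)x_\ell+2\mathcal E+o(1).$$
With $a_\ell=(2\ell+1)/(\ell+1)^2$, we have $x_{\ell+1}=(1-a_\ell)x_\ell+a_\ell y_\ell$. Therefore
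$$x_{\ell+1}\le\Big(1-\frac{a_\ell}C\Big)x_\ell+\frac{a_\ell}C\big(2C\mathcal E+o(1)\big).$$
Since $\sum_\ell a_\ell=\infty$, it follows that $\limsup_\ell x_\ell\le2C\mathcal E$. Within block $\ell$, the value of $\eta_t$ changes by $O(1/\ell)$, so the first bound follows.

Suppose that $r_t\to\bar r$. Eventually only controls that are greedy for $\Phi\bar r$ are used, so the probability that $\mu_t$ gives to other controls tends to 0. Since also $r_{\mu_t}\to\bar r$, we have $T_{\mu_t}\Phi r_{\mu_t}-T\Phi r_{\mu_t}\to0$. The improved bound follows from (2.3) and (2.2). **Q.E.D.**

The second bound covers the chattering described in [BeT96], where the weights converge while the policies oscillate. The following example shows that the constant 2 is best possible in both bounds.

**Example 3.1:** Let the state be $(x,y)$, where $x\in\{0,1\}$ and $y$ is an independent fair sign, redrawn at each step. The only feature is $y$. Under the default control, the cost is $x$, and $x$ flips with probability $1-\theta$, where $\theta>0$ is small. When $x=0$, there is a second control, with cost $\theta^2$ and flip probability $1-2\theta$.

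For every weight, the greedy policy is the default policy $\mu$. Always using the second control lowers the steady-state probability of $x=1$ by $\Delta=\theta/(4-6\theta)$, so $\rho_\mu-\rho^*\ge\Delta-\theta^2$. A direct calculation gives $\delta(\mu)=2\Delta$ and $\epsilon(\mu)=1/(4-4\theta)$. As $\theta\to0$, we have $C\to1$, and the ratio of $\rho_\mu-\rho^*$ to $2C\delta(\mu)\epsilon(\mu)$ tends to 1.

## 4. FINITE-TIME ANALYSIS

The preceding proof waits until every state has been visited many times. We now show that a regularized method needs only the averages that enter its least squares problem to be close to those of some policy. Assumption (b) is not used in this section.

Fix $\sigma\in(0,1]$ and an integer $N\ge2/\sigma$. Let $I_t=\{k\mid\max(0,t-N)\le k<t\}$, and write $\phi_k=\phi(i_k)$. Start with $r_0=0$, use the controls (1.1), and set
$$\eta_t=\frac1N\sum_{k\in I_t}g_k,\qquad r_t=\arg\min_r\Big\{\frac1N\sum_{k\in I_t}\big(\phi_k'r-g_k+\eta_t-\phi_{k+1}'r_{t-1}\big)^2+\sigma\|r\|^2\Big\}.\tag{4.1}$$
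Define $\epsilon_\sigma(\mu)$ and $\delta_\sigma(\mu)$ as in (1.3), with $\mathrm{dist}_\mu(x)$ replaced by
$$\min_{r\in\Re^s,\ c\in\Re}\big(\|x-\Phi r-c\mathbf 1\|_\mu^2+\sigma\|r\|^2\big)^{1/2}.$$

**Proposition 4.1:** Assume (a), and that $|g(i,u)|\le1$ and $\|\phi(i)\|\le1$ for all $i,u$. For every initial state and every $\bar t\ge1$, the method (4.1) satisfies
$$E\Big[\frac1{\bar t}\sum_{k<\bar t}g_k\Big]-\rho^*\le2C\max_\mu\delta_\sigma(\mu)\epsilon_\sigma(\mu)+C\cdot O\Big(\frac{\tau s}{\sigma^3}\sqrt{\frac{\log N}N}+\frac N{\bar t}\Big),$$
where the implied constant is absolute.

**Proof:** *Step 1: The regularized equation.* In this proof, $r_\mu$ denotes the unique solution of $\Phi'D_\mu d(\mu,\Phi r)=\sigma r$. Taking the inner product of this equation with $r_\mu$ shows that $\|r_\mu\|\le2/\sigma$.

Give $\Re^n\times\Re^s$ the squared norm $\|x\|_\mu^2+\sigma\|r\|^2$, and let $K(x,r)=(P_\mu x,0)$. The vector
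$$\big(d(\mu,\Phi r_\mu),-r_\mu\big)=(I-K)\big(h_\mu-\Phi r_\mu,-r_\mu\big)$$
is orthogonal to all vectors $(\Phi r+c\mathbf 1,r)$. By Lemma 2.1, its norm is at most $2\epsilon_\sigma(\mu)$. Its inner product with $((\pi_\nu-\pi_{\bar\nu})/\pi_\mu,0)$ is then bounded as in (2.2), and we obtain
$$\beta(\mu,\Phi r_\mu)\le2\delta_\sigma(\mu)\epsilon_\sigma(\mu).\tag{4.2}$$

*Step 2: A policy that matches the data.* Regard
$$F(i,u,j)=\big(g(i,u),\ \phi(i),\ g(i,u)\phi(i),\ \phi(i)(\phi(j)-\phi(i))'\big)$$
as a vector of dimension $(s+1)^2$. Its norm is at most 3. Let $F_\mu$ be its steady-state mean under $\mu$. The set of all $F_\mu$ is compact and convex, being a linear image of the polytope of steady-state state-control frequencies.

For $t\ge N$, let $\bar F_t$ be the average of $F(i_k,u_k,i_{k+1})$ over $I_t$, and put
$$\Delta_t=\min_\mu\|\bar F_t-F_\mu\|=\max_{\|v\|\le1}\Big(v'\bar F_t-\max_\mu v'F_\mu\Big).$$
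For fixed $v$, apply (2.5) to $c(i,u)=\sum_jp_{ij}(u)v'F(i,u,j)$. It shows that the expression in parentheses is at most $6\tau/N$ plus an average of $N$ martingale differences of size $O(\tau)$. That expression is 6-Lipschitz in $v$, and the unit ball has a $1/N$-net with at most $(3N)^{(s+1)^2}$ points. Azuma's inequality and a union bound give
$$E[\Delta_t]=O\big(\tau s\sqrt{(\log N)/N}\big).\tag{4.3}$$

*Step 3: Contraction along every trajectory.* Let $H_t=\sigma I+N^{-1}\sum_{k\in I_t}\phi_k\phi_k'$ and $\|z\|_t^2=z'H_tz$. For any $r$, the normal equations of (4.1) can be written as
$$H_t(r_t-r)=\frac1N\sum_{k\in I_t}\phi_k\phi_{k+1}'(r_{t-1}-r)+\zeta_t(r),$$
where
$$\zeta_t(r)=\frac1N\sum_{k\in I_t}\phi_k\big(g_k-\eta_t+(\phi_{k+1}-\phi_k)'r\big)-\sigma r.$$
For all $z$, we have
$$\frac1N\sum_{k\in I_t}(\phi_k'z)^2\le\frac{\|z\|_t^2}{1+\sigma},\qquad\frac1N\sum_{k\in I_t}(\phi_{k+1}'z)^2\le\|z\|_{t-1}^2.$$
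The first inequality uses $\|\phi_k\|\le1$. The second holds because at most two of the indices $k+1$ lie outside $I_{t-1}$, and $2/N\le\sigma$.

Take the inner product of the normal equations with $r_t-r$, and apply the Cauchy-Schwarz inequality. Since $(1+\sigma)^{-1/2}\le1-\sigma/4$, we get
$$\|r_t-r\|_t\le(1-\sigma/4)\|r_{t-1}-r\|_{t-1}+\sigma^{-1/2}\|\zeta_t(r)\|.\tag{4.4}$$
With $r=0$, this shows that $\|r_t\|_t\le8\sigma^{-3/2}$ for all $t$.

*Step 4: Summation.* Consider a block $t\le k<t+L$, where $t\ge N$ and $L=\lceil\sqrt N\rceil$. Let $\mu$ attain the minimum that defines $\Delta_t$. Within the block, $\|\bar F_k-F_\mu\|\le\Delta_t+6L/N$.

The vector $\zeta_k(r_\mu)$ is an $O(1/\sigma)$-Lipschitz function of $\bar F_k$ that vanishes at $F_\mu$. Summing (4.4) with $r=r_\mu$, and using $\|z\|\le\sigma^{-1/2}\|z\|_k$, we find that
$$\sum_{k=t}^{t+L-1}\|r_k-r_\mu\|=O\big(\sigma^{-3}(1+L\Delta_t)\big).$$
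Also $|\rho_\mu-\eta_k|\le\Delta_t+6L/N$ within the block.

Now apply Lemma 2.3 with $f=\Phi r_\mu$ and $\tilde f=\Phi r_k$. The vector $\psi$ is determined at time $t$ and satisfies $\|\psi\|_\infty=O(\tau/\sigma)$. Its terms therefore contribute $O(\tau/\sigma)$ to the expected sum over the block. By (4.2) and (4.3),
$$E\sum_{k=t}^{t+L-1}(g_k-\rho^*)\le\Big(1-\frac1C\Big)E\sum_{k=t}^{t+L-1}(\eta_k-\rho^*)+LR,$$
where $R=2\max_\nu\delta_\sigma(\nu)\epsilon_\sigma(\nu)+O\big(\tau s\sigma^{-3}\sqrt{(\log N)/N}\big)$.

Add these inequalities over consecutive blocks, which cover all but $O(N)$ of the times before $\bar t$. Since $\sum_{k<\bar t}\eta_k=\sum_{k<\bar t}g_k+O(N)$, we obtain
$$\frac1C\,E\sum_{k<\bar t}(g_k-\rho^*)\le\bar tR+O(N).$$
This is the desired bound. **Q.E.D.**

For fixed $\sigma$, choosing $N$ of order $\bar t^{\,2/3}$ makes the remainder of order $\bar t^{\,-1/3}\sqrt{\log\bar t}$. The mixing constant $\tau$ appears only in this remainder.

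## 5. RELATIONS WITH OTHER FORMS OF POLICY ITERATION

**Ordinary Policy Iteration and the Role of λ**

For a fixed policy $\mu$ and $\lambda\in[0,1)$, the limit of average cost TD(λ) is the solution of
$$\Phi'D_\mu(I-\lambda P_\mu)^{-1}d(\mu,\Phi r)=0\tag{5.1}$$
(see [TsV99]). Let $\chi(\mu)=\max_{\nu,\bar\nu}\|(\pi_\nu-\pi_{\bar\nu})/\pi_\mu\|_\mu$, so that $\delta(\mu)\le\chi(\mu)$.

**Proposition 5.1:** Assume (a) and (b), and let $\lambda\in[0,1)$. For each $k$, let $\nu_{k+1}$ be greedy for $\Phi r$, where $r$ solves (5.1) with $\mu=\nu_k$. Then
$$\limsup_{k\to\infty}\rho_{\nu_k}\le\rho^*+2C\limsup_{k\to\infty}\chi(\nu_k)\epsilon(\nu_k).$$
If $\lambda=0$, then $\chi$ can be replaced by $\delta$.

**Proof:** Let $\mu=\nu_k$, $f=\Phi r$, and $d=d(\mu,f)$. The vector $(I-\lambda P_\mu)^{-1}d$ is orthogonal to the columns of $\Phi$ by (5.1). It is orthogonal to $\mathbf 1$ because $\pi_\mu'd=0$. Lemma 2.1 gives $\|d\|_\mu\le2\epsilon(\mu)$, so $\beta(\mu,f)\le2\chi(\mu)\epsilon(\mu)$.

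Since $\rho_{\nu_{k+1}}=\pi_{\nu_{k+1}}'(Tf-f)$, the result follows by iterating (2.4). For $\lambda=0$, use (2.2) instead. **Q.E.D.**

Thus the fully optimistic method has a bound of the same form as policy iteration with complete evaluations. Although values of λ near 1 give better bounds for approximating the costs, the product bound is special to λ = 0.

**Example 5.1:** There are three states, with costs $-1$, $M$, and $-M$. State 2 leads to 3, and state 3 leads to 1. At state 1, the control is the probability $p\in\{1/4,1/2\}$ of moving to 2 rather than staying. The feature is the indicator of state 1.

Since $\pi_\mu(2)=\pi_\mu(3)$ for all $\mu$, we have $\delta\equiv0$, and $p=1/4$ is optimal. Equation (5.1) becomes
$$p(1-\lambda^2)r=-1-\rho_\mu+\lambda p\big((1-\lambda)M-(1+\lambda)\rho_\mu\big),$$
where $\rho_\mu$ does not depend on $M$. For any $\lambda\in(0,1)$ and large $M$, we get $r>0$ under both policies. The greedy choice is then always the suboptimal $p=1/2$.

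**Discounted Problems**

Consider any finite problem with discount factor $\alpha<1$ and cost vectors $J_\mu$. Fix a positive distribution $q$, and at each step restart the simulation from $q$ with probability $1-\alpha$. The resulting problem satisfies (a), with $h_\mu=J_\mu$ and $\rho_\mu=(1-\alpha)q'J_\mu$. Rule (1.1) becomes the usual discounted greedy rule. Under (b), Proposition 3.1 gives
$$\limsup_{t\to\infty}q'(J_{\mu_t}-J^*)\le\frac{2C\mathcal E}{1-\alpha},$$
where $J^*$ is the optimal cost vector. Here $C$ and $\mathcal E$ refer to the restarted chain and may depend on $\alpha$.

**Q-Factors**

Rule (1.1) uses the transition probabilities. To avoid this, take the pairs $(i,u)$ as states, with features $\phi(i,u)$. Take as a control a rule that specifies the decision at each possible next state $j$. Include in the dynamics a fixed positive probability that this decision is replaced by a uniformly random one.

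A greedy rule then minimizes $\phi(j,v)'r_t$ over $v\in U(j)$, which requires no model. When the reformulated problem satisfies (a) and (b), Proposition 3.1 applies to this least squares form of SARSA. The benchmark $\rho^*$ and the quantities (1.3) are those of the reformulated problem, including its exploration.

## 6. COMPARISON OF OPTIMISTIC LSPE AND OPTIMISTIC TD(0)

Optimistic TD(0) combines the controls (1.1) with the updates
$$r_{t+1}=r_t+\gamma_t\phi(i_t)\big(g_t-\eta_t+\phi(i_{t+1})'r_t-\phi(i_t)'r_t\big),\qquad\eta_{t+1}=\eta_t+\gamma_t(g_t-\eta_t).\tag{6.1}$$
We take $\eta_0=0$ and $\gamma_t=(t+t_0)^{-b}$, where $t_0\ge1$ and $1/2<b\le1$.

Suppose that $S=\Re^n$. Then $\epsilon=\delta=0$, and optimistic LSPE attains the optimal average cost with probability 1. By (2.3), every policy that is greedy for its own evaluation is optimal, so there are no spurious fixed points of the kind found in [MeM26]. Nevertheless, optimistic TD(0) can fail.

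**Proposition 6.1:** For every $a>0$, there is a problem with five states and two deterministic policies, satisfying (a) and (b), with the following properties. We have $S=\Re^5$, and $r=0$ represents the optimal differential costs. For every $b\in(1/2,1]$ and every $r_0$ with $\|r_0\|\ge a$, the probability that optimistic TD(0) satisfies
$$\liminf_{t\to\infty}\frac1t\sum_{k<t}g_k>\rho^*$$
tends to 1 as $t_0\to\infty$. The features do not depend on $a$.

Under the optimal policy, the weights will spiral toward 0 and overshoot into the region where the other policy is greedy. That policy will then push them away from 0 again.

**Proof:** *Step 1: The problem.* Label the states $0,\ldots,4$, and let $\theta>0$ be small. State 0 leads to 1 with probability $\theta/2$, and otherwise to itself. The transitions $2\to3\to4\to0$ are deterministic. State 1 has two controls:

- *Go* leads to state 2.
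- *Wait* costs $\theta$. It leads to 0 with probability $\theta$, to 2 with probability $\theta^2$, and otherwise to 1.

All other costs are 0. Assumption (a) holds, and always going is optimal, with zero average and differential costs.

Identify $\Re^4$ with pairs of complex numbers, keeping the real inner product. Let $\omega=e^{2\pi\sqrt{-1}/5}$ and
$$\phi(i)=\big(3(\omega^i-1),\ \omega^{2i}-1\big),\qquad i=0,\ldots,4.$$
These Fourier features, together with $\mathbf 1$, span $\Re^5$. We have $\phi(0)=0$, $\|\phi(1)\|^2>16$, and
$$\kappa:=\phi(1)'(\phi(2)-\phi(1))=9|\omega-1|^2\cos\frac{2\pi}5+|\omega^2-1|^2\cos\frac{4\pi}5>0.9.$$
By reducing $a$, we may assume that $a\|\phi(1)\|\le1/8$.

In (1.1), the value of *go* minus the value of *wait* is
$$Y(r)=y'r-\theta,\qquad y=(1-\theta^2)(\phi(2)-\phi(1))+\theta\phi(1).$$
Thus *wait* is used only if $Y\ge0$, and *go* only if $Y\le0$.

Let $A=\sum_{i=0}^4\phi(i)(\phi(i+1)-\phi(i))'$, with indices modulo 5. By orthogonality of the Fourier vectors, $A$ multiplies the two complex coordinates by $\frac{45}2(\omega^{-1}-1)$ and $\frac52(\omega^{-2}-1)$. These numbers are nonreal and have different real parts. For $r\ne0$, the function
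$$v\mapsto(\phi(2)-\phi(1))'e^{vA}r$$
is therefore a sum of two damped sinusoids, not both zero. The more slowly decaying nonzero term eventually makes it take positive values. By compactness of the unit sphere, there are constants $H>1$ and $c>0$ such that, for every $r$,
$$(\phi(2)-\phi(1))'e^{vA}r\ge c\|r\|\quad\text{for all }v\text{ in some subinterval of }[0,H-1]\text{ of length }c.\tag{6.2}$$
From now on, implied constants may depend on $a$, but not on $\theta$ or $t_0$.

*Step 2: Averaging.* Call the sum of $\gamma_k$ over a set of times the *mass* of that set. Take $t_0$ large enough that $\gamma_0\le\theta^2$.

Consider the following event: for every time interval and every $(i,u,j)$, the mass of the transitions $(i,u,j)$ is within $\theta^2$ of $p_{ij}(u)$ times the mass of the visits to $(i,u)$. Since $\sum_k\gamma_k^2\to0$ as $t_0\to\infty$, Doob's maximal inequality shows that the probability of this event tends to 1. We prove the desired conclusion on this event, for all sufficiently small $\theta$.

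For a time interval, let $V$ be the mass of the transitions $1\to2$, and let $W$ be $\theta$ times the mass of the waits. Call $V+W$ the *duration* of the interval. A single step has duration at most $2\theta^2$, and prescribed durations are understood up to this rounding.

Since the stepsizes decrease, summation by parts shows that the masses of arrivals at a state and departures from it differ by at most $\gamma_0$. Hence, on every interval, and up to errors $O(\theta^2)$:

- Each of the transitions $2\to3$, $3\to4$, and $4\to0$ has mass $V$.
- The transitions $1\to0$ have mass $W$, and the transitions $0\to1$ have mass $V+W$.
- The transitions $1\to2$ made under *wait* have mass $\theta W$.

The visits to 0 therefore have mass $2(V+W)/\theta+O(\theta)$. The total mass $\Gamma$ of the interval satisfies
$$3W/\theta-O(\theta)\le\Gamma\le O\big((V+W)/\theta+\theta\big).\tag{6.3}$$
In particular, the whole trajectory has infinite duration.

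On an interval where $\eta_k>\theta/3$, the increase of $\eta_k$ is at most $W-\theta\Gamma/3\le O(\theta^2)$. A single step increases it by at most $\theta^3$. Therefore $0\le\eta_k\le\theta/2$ for all $k$.

Now consider an interval $[t,t')$ of duration at most $H+2$, and put $R=1+\|r_t\|$. Steps from state 0 do not change $r_k$. A step $1\to1$ changes it by $O(\theta\gamma_k)$. Every other step changes it by $O(\gamma_k(1+\|r_k\|))$, and these other steps have total mass $O(1)$. By the discrete Gronwall inequality, both the size and the total variation of $r_k$ on the interval are $O(R)$.

Summation by parts now lets us use the mass relations above inside sums that are linear in $r_k$, with error $O(\theta^2R)$. Writing $V_k$ and $W_k$ for the contributions of step $k$, we obtain from (6.1)
$$r_{t'}=r_t+\sum_{k=t}^{t'-1}V_kAr_k+\phi(1)\sum_{k=t}^{t'-1}W_k\Big(1-\frac{\eta_k}\theta-\phi(1)'r_k\Big)+O(\theta R).\tag{6.4}$$
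The error term includes the terms in $\eta_k$ from steps other than waits.

*Step 3: Large weights lead to waiting.* We claim that there is a constant $w>0$, independent of $\theta$, such that $\|r_t\|\ge a$ implies $W\ge w$ on the interval of duration $H$ starting at $t$.

Let $v_k$ be the duration of $[t,k)$. Replace $V_k$ by $V_k+W_k$ in (6.4), and absorb all the other terms in $W_k$ into the error. Since $R=O(\|r_t\|)$, the Gronwall inequality gives
$$\|r_k-e^{v_kA}r_t\|=O\big((W+\theta)\|r_t\|\big).$$
By (6.2), on a subinterval of duration $c-O(\theta^2)$ we have
$$Y(r_k)\ge\big(c-O(W+\theta)\big)\|r_t\|.$$
Suppose that $W<w$. If $w$ and $\theta$ are small, the right side is positive, so *go* is not used on this subinterval. There the mass relations give $V=\theta W+O(\theta^2)$, so the subinterval contributes at least $c/2$ to $W$. This is a contradiction if $w\le c/2$.

*Step 4: Waiting restores large weights.* We claim that if $\|r_t\|\ge a$, then $\|r_k\|\ge a$ for some $k>t$ within duration $H+1$.

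Suppose not. Since single steps are small, $\|r_t\|\le2a$. Thus, throughout this interval,
$$|\phi(1)'r_k|\le\frac14,\qquad1-\frac{\eta_k}\theta-\phi(1)'r_k\ge\frac14.\tag{6.5}$$

Let $t'$ be any time in the interval at which *go* is used. Mark a time $k\in[t,t')$ if there is a visit to state 1 in $[t,k]$ and the latest such visit used *wait*. Each maximal run of marked times starts with $Y\ge0$. It is followed by a use of *go*, at which $Y\le0$. Therefore
$$\sum_{k\text{ marked}}y'(r_{k+1}-r_k)\le0.$$

The marked steps consist of all the waits in $[t,t')$, some steps from state 0, and the passages through states 2, 3, 4 that follow a wait. These passages, and the waits that start them, have mass $O(\theta)$. The calculation leading to (6.4), together with (6.5), gives
$$\sum_{k\text{ marked}}y'(r_{k+1}-r_k)\ge\frac\kappa4\sum_{k=t}^{t'-1}W_k-O(\theta).$$
Thus $W=O(\theta)<w$ on $[t,t')$.

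By Step 3, it follows that *go* is not used in the last unit of duration of the interval. On that part, $V=O(\theta)$ and $W=1-O(\theta)$. By (6.4) and (6.5), the value of $\phi(1)'r_k$ increases there by at least $\|\phi(1)\|^2/4-O(\theta)>1$. This contradicts (6.5).

*Step 5: Conclusion.* Since $\|r_0\|\ge a$, Steps 3 and 4 show that $W\ge w$ on every interval of duration $2H+2$. Fix $\theta$, and divide time into consecutive intervals of this duration. By (6.3), each has mass at most some constant $\Gamma_0$.

We have $\log\big((k+1+t_0)/(k+t_0)\big)\le\gamma_k$. Hence, within each interval, both $k+t_0$ and $1/\gamma_k$ grow by a factor of at most $e^{\Gamma_0}$. The fraction of steps that are waits is thus at least $e^{-\Gamma_0}w/(\theta\Gamma_0)$ in each interval. Moreover, the completed intervals account for at least a fixed fraction of any sufficiently long initial segment.

The waits therefore have positive lower frequency. Each costs $\theta$, while $\rho^*=0$. **Q.E.D.**

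## 7. REFERENCES

[ABB19] Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazić, N., Szepesvári, C., and Weisz, G., "POLITEX: Regret Bounds for Policy Iteration Using Expert Prediction," Proc. ICML, 2019.

[BBN03] Bertsekas, D. P., Borkar, V. S., and Nedić, A., "Improved Temporal Difference Methods with Linear Function Approximation," Report LIDS-P-2573, MIT, 2003.

[BeI96] Bertsekas, D. P., and Ioffe, S., "Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming," Report LIDS-P-2349, MIT, 1996.

[BeT96] Bertsekas, D. P., and Tsitsiklis, J. N., Neuro-Dynamic Programming, Athena Scientific, 1996.

[FaV00] de Farias, D. P., and Van Roy, B., "On the Existence of Fixed Points for Approximate Value Iteration and Temporal-Difference Learning," J. of Optimization Theory and Applications, Vol. 105, 2000.

[Gor01] Gordon, G. J., "Reinforcement Learning with Function Approximation Converges to a Region," Advances in Neural Information Processing Systems 13, 2001.

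[KaL02] Kakade, S., and Langford, J., "Approximately Optimal Approximate Reinforcement Learning," Proc. ICML, 2002.

[LGM12] Lazaric, A., Ghavamzadeh, M., and Munos, R., "Finite-Sample Analysis of Least-Squares Policy Iteration," J. of Machine Learning Research, Vol. 13, 2012.

[LXZ25] Liu, X., Xie, Z., and Zhang, S., "Linear Q-Learning Does Not Diverge in $L^2$: Convergence Rates to a Bounded Set," arXiv:2501.19254, 2025.

[MeM26] Mehta, P., and Meyn, S., "Optimistic Training and Convergence of Q-Learning," arXiv:2602.06146, 2026.

[Mey24] Meyn, S., "The Projected Bellman Equation in Reinforcement Learning," IEEE Trans. on Automatic Control, Vol. 69, 2024.

[MMR08] Melo, F. S., Meyn, S. P., and Ribeiro, M. I., "An Analysis of Reinforcement Learning with Function Approximation," Proc. ICML, 2008.

[MMS23] Murthy, Y., Moharrami, M., and Srikant, R., "Performance Bounds for Policy-Based Average Reward Reinforcement Learning Algorithms," Advances in Neural Information Processing Systems 36, 2023.

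[NeB03] Nedić, A., and Bertsekas, D. P., "Least Squares Policy Evaluation Algorithms with Linear Function Approximation," Discrete Event Dynamic Systems, Vol. 13, 2003.

[PeP03] Perkins, T. J., and Precup, D., "A Convergent Form of Approximate Policy Iteration," Advances in Neural Information Processing Systems 15, 2003.

[PKZ19] Peng, X. B., Kumar, A., Zhang, G., and Levine, S., "Advantage-Weighted Regression: Simple and Scalable Off-Policy Reinforcement Learning," arXiv:1910.00177, 2019.

[Put94] Puterman, M. L., Markov Decision Processes, Wiley, 1994.

[SGG15] Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M., "Approximate Modified Policy Iteration and Its Application to the Game of Tetris," J. of Machine Learning Research, Vol. 16, 2015.

[TsV97] Tsitsiklis, J. N., and Van Roy, B., "An Analysis of Temporal-Difference Learning with Function Approximation," IEEE Trans. on Automatic Control, Vol. 42, 1997.

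[TsV99] Tsitsiklis, J. N., and Van Roy, B., "Average Cost Temporal-Difference Learning," Automatica, Vol. 35, 1999.

[UHJ20] Uehara, M., Huang, J., and Jiang, N., "Minimax Weight and Q-Function Learning for Off-Policy Evaluation," Proc. ICML, 2020.

[Van06] Van Roy, B., "Performance Loss Bounds for Approximate Value Iteration with State Aggregation," Mathematics of Operations Research, Vol. 31, 2006.

[Van10] Van Roy, B., "On Regression-Based Stopping Times," Discrete Event Dynamic Systems, Vol. 20, 2010.

[YuB09] Yu, H., and Bertsekas, D. P., "Convergence Results for Some Temporal Difference Methods Based on Least Squares," IEEE Trans. on Automatic Control, Vol. 54, 2009.
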